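\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,mathtools}

\newtheorem*{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\RE}{Re}
\DeclareMathOperator{\mom}{MoM}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\FB}{F_{\mathrm{FB}}}
\newcommand{\RZ}{F_{\mathrm{RZ}}}
\newcommand{\eqd}{\overset{d}{=}}

\begin{document}
\title{Branching Random Walks and the Fyodorov--Bouchaud Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For each $0<\beta<1$ we construct a binary branching random walk, with non-Gaussian steps whose law depends on $\beta$, whose normalised partition function at inverse temperature $2\beta$ converges to exactly the Fyodorov--Bouchaud law. Its normalised moments of order $k\leq1/\beta^2$ have the leading coefficients predicted for random unitary matrices, and its moments are finite for $k<1+1/\beta^2$. This is optimal: every branching random walk that satisfies the Fyodorov--Bouchaud or the Remy--Zhu formula on an interval of real $k$ has an infinite moment of order $1+1/\beta^2$ already at depth one. At $\beta=1$ the same threshold is sharp for critically normalised binary walks whose maximum is asymptotically a sum of two independent Gumbel variables.
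\end{abstract}

\maketitle

\section{Introduction}

\subsection{Leading coefficients: random matrices and multiplicative chaos}

Let $P_N(\theta)$ be the characteristic polynomial, evaluated on the unit circle, of a Haar-distributed $N\times N$ unitary matrix. Its moments of moments are
\[
\mom_{\mathrm U(N)}(k,\beta)\coloneqq\E\left[\left(\frac1{2\pi}\int_0^{2\pi}|P_N(\theta)|^{2\beta}d\theta\right)^k\right].
\]
For $0<\beta<1$ and $k\in\mathbb N$ it is known that, as $N\to\infty$,
\begin{equation}\label{eq:cue}
\frac{\mom_{\mathrm U(N)}(k,\beta)}{\mom_{\mathrm U(N)}(1,\beta)^k}\sim
\begin{cases}
\FB(k,\beta)\coloneqq\dfrac{\Gamma(1-k\beta^2)}{\Gamma(1-\beta^2)^k},&\text{if }k<1/\beta^2,\\[3mm]
\dfrac{k-1}{\Gamma(1-\beta^2)^k}\log N,&\text{if }k=1/\beta^2,
\end{cases}
\end{equation}
and that $\mom_{\mathrm U(N)}(k,\beta)$ has order $N^{k^2\beta^2-k+1}$ if $k>1/\beta^2$. These results are due to Claeys and Krasovsky~\cite{CK}, Fahs~\cite{Fahs}, and Keating and Wong~\cite{KW}. The same asymptotics were predicted for real $k$ in~\cite{FK,KW}; see~\cite{AN,CMNN} for recent work.

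The function $\FB$ is the Fyodorov--Bouchaud formula~\cite{FB} for the moments of the total mass of Gaussian multiplicative chaos on the circle, proved by Remy~\cite{Remy} and by Chhaibi and Najnudel~\cite{CN}. It says that the mass has the Fr\'echet law of $\cE^{-\beta^2}/\Gamma(1-\beta^2)$, where $\cE$ is a standard exponential variable. Its counterpart at $\beta=1$ is the conjecture of Fyodorov, Hiary and Keating~\cite{FHK} that
\begin{equation}\label{eq:fhk}
\max_\theta\log|P_N(\theta)|-\log N+\tfrac34\log\log N\xrightarrow{\ d\ }\tfrac12(\cG+\cG')+c,
\end{equation}
with $\cG,\cG'$ independent standard Gumbel variables and $c$ a constant. The proof of \eqref{eq:fhk} was recently completed by Lambert, Najnudel, Paquette and Zeitouni~\cite{LNPZ}.

Remy and Zhu~\cite{RZ} computed the corresponding moments $\RZ(k,\beta)$, $k<1/\beta^2$, for the chaos on the unit interval. We need only that $\RZ$ is positive and analytic in $k$, and that\footnote{This is \cite[(1.11)]{RZ} with $\gamma=2\beta$ and no insertions. It holds for all real $k<1/\beta^2$ by \cite[Theorem 1.1]{RZ}.}
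\begin{equation}\label{eq:rz}
\frac{\RZ(k,\beta)}{\RZ(k-1,\beta)}=\frac{\Gamma(\eta)^2\,\Gamma(\eta-\beta^2)\,\Gamma(1+\eta+\beta^2)}{\Gamma(2\eta)\,\Gamma(2\eta+\beta^2)\,\Gamma(1-\beta^2)},\qquad\eta=1-(k-1)\beta^2.
\end{equation}

\subsection{Leading coefficients: branching random walks}

A \emph{branching random walk} starts with one particle at the origin. Each particle has children, displaced from it by an independent copy of a fixed random family $(Y_i)$ of real numbers. The family may be finite or countable, and its members may be dependent. We assume that it has at least two members with positive probability, and call the walk \emph{binary} if it always has exactly two. Write $X_n(l)$ for the position of a particle $l$ at depth $n$, and set
\[
\mom_n(k,\beta)\coloneqq\E\left[\left(\frac1{2^n}\sum_le^{2\beta X_n(l)}\right)^k\right],\qquad\psi(\beta)\coloneqq\E\sum_ie^{2\beta Y_i}.
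\]
When $\psi(\beta)<\infty$, the normalised partition function $W_n\coloneqq\psi(\beta)^{-n}\sum_le^{2\beta X_n(l)}$ is a non-negative martingale, whose limit we denote by $W$. The analogue of the left side of \eqref{eq:cue} is $\E W_n^k$.

Bailey and Keating~\cite{BK} studied the binary walk with independent $\mathcal N(0,\frac12\log2)$ steps. For $k\in\mathbb N$ they proved that $\mom_n(k,\beta)$ has the same order of growth as $\mom_{\mathrm U(N)}(k,\beta)$, with $N=2^n$, in all three regimes. They asked whether the subcritical coefficient might have the shape $f(\beta)^k\Gamma(1-k\beta^2)$, by analogy with the Fyodorov--Bouchaud and Remy--Zhu formulae, and remarked that it seems not to. Keating and Wong~\cite[Section 1.4]{KW} likewise expect the coefficients of this model to differ from the unitary ones in every regime.

This leaves open whether the discrepancy is caused by the Gaussian steps or by the tree. We show that a change of step law can make the subcritical and critical coefficients exactly right. We also show that making the subcritical coefficient right for real $k$ always destroys the higher moments, and we find the exact order at which this happens.

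The first statement amounts to making the Fr\'echet law a fixed point of a smoothing transform, $W\eqd\sum_iA_iW^{(i)}$ (see~\cite{DL}). Several explicit fixed points are known. Examples related to beta and gamma laws appear in Guivarc'h~\cite{Gui} and Peyri\`ere~\cite{Pey}. Closest to ours are the cascades that arise from loop-decorated planar maps, in which each particle has infinitely many children. For these, Chen, Curien and Maillard~\cite{CCM} obtained inverse gamma limits, and A\"id\'ekon, Da Silva and Hu~\cite[Proposition 2.6]{ADH} obtained a derivative martingale with limit $1/\cE$, which is the Fyodorov--Bouchaud law at $\beta=1$. We know of no earlier example for any $\beta<1$, nor of an earlier obstruction of the kind proved here.

\section{Results and Proof Outline}

\subsection{Results}

Our first result is the construction.

\begin{theorem}\label{thm:exist}
Take $0<\beta<1$ and $\kappa\in[1/\beta^2,1+1/\beta^2)$. There is a binary branching random walk, depending on $\beta$ and $\kappa$, for which $W\eqd\cE^{-\beta^2}/\Gamma(1-\beta^2)$, the moments $\mom_n(k,\beta)$ are finite for all real $k<1+1/\beta^2$, and
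\begin{equation}\label{eq:main}
\mom_n(k,\beta)\sim
\begin{cases}
\dfrac{\Gamma(1-k\beta^2)}{\Gamma(1-\beta^2)^k}\,N^{k\beta^2},&\text{if }k<1/\beta^2,\\[3mm]
\dfrac{k-1}{\Gamma(1-\beta^2)^k}\,N\log N,&\text{if }k=\kappa=1/\beta^2,\\[3mm]
\tau N^{k^2\beta^2-k+1},&\text{if }k=\kappa>1/\beta^2,
\end{cases}
\end{equation}
as $N=2^n\to\infty$, where $\tau$ is a positive constant.
\end{theorem}

For the converse we use a much weaker notion of agreement.

\begin{definition}
Take $0<\beta<1$, and let $F$ be $\FB$ or $\RZ$. A branching random walk \emph{follows $F$ at $\beta$} if $\psi(\beta)<\infty$ and there is a real polynomial $Q$ such that
\[
\lim_{n\to\infty}\E W_n^k=e^{Q(k)}F(k,\beta)
\]
for all $k$ in some non-empty open subinterval of $(0,1/\beta^2)$.
\end{definition}

The polynomial allows for an arbitrary factor $f(\beta)^k$, and for the addition or removal of a global Gaussian shift of the field.

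\begin{theorem}\label{thm:barrier}
If a branching random walk follows $\FB$ or $\RZ$ at some $\beta\in(0,1)$, then $\mom_n(k,\beta)=\infty$ for all $n\geq1$ and all $k\geq1+1/\beta^2$.
\end{theorem}

Thus the threshold $1+1/\beta^2$ is exact for $\FB$. Taking $\kappa=\lceil1/\beta^2\rceil$ in Theorem~\ref{thm:exist} gives a walk with the unitary order of growth for every integer $1\leq k\leq\lceil1/\beta^2\rceil$, and with the coefficients \eqref{eq:cue} wherever these apply. For every walk that follows $\FB$, the next integer moment is infinite. In particular, no walk with a bounded number of children and Gaussian steps follows either formula at any $\beta$, however the steps of siblings are coupled.

The threshold persists at $\beta=1$. Call a binary walk \emph{critically normalised} if it is non-lattice, $\psi$ is finite on a neighbourhood of $1$, $\psi(1)=4$ and $\psi'(1)=4\log4$. The Gaussian walk of~\cite{BK}, for which $\psi(\beta)=2^{1+\beta^2}$, is an example. The analogue of \eqref{eq:fhk} is that, for some constant $c$,
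\begin{equation}\label{eq:max}
\max_lX_n(l)-n\log2+\tfrac34\log n\xrightarrow{\ d\ }\tfrac12(\cG+\cG')+c.
\end{equation}

\begin{theorem}\label{thm:max}
There is a critically normalised binary walk that satisfies \eqref{eq:max} and has $\mom_n(k,1)<\infty$ for all $n$ and all $0<k<2$. Every critically normalised binary walk that satisfies \eqref{eq:max} has $\mom_n(2,1)=\infty$ for all $n\geq1$.
\end{theorem}

Finally, the walk in Theorem~\ref{thm:exist} has to depend on $\beta$. The second part of the next result uses only integer moments, as in~\cite{BK}.

\begin{theorem}\label{thm:temp}
\textup{(i)} A given binary walk follows $\FB$ or $\RZ$ at no more than countably many $\beta\in(0,1)$.

\textup{(ii)} There is no branching random walk and function $f$ such that, for all sufficiently small $\beta>0$, one has $\psi(\beta)<\infty$ and $\E W_n^k\to f(\beta)^k\Gamma(1-k\beta^2)$ for all integers $1\leq k<1/\beta^2$.
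\end{theorem}

We do not claim that $\tau$ is the unitary coefficient, and we do not know whether any walk follows $\RZ$. The steps of two siblings in Theorem~\ref{thm:exist} are dependent. Appendix~\ref{app} gives a simpler walk with the same limit $W$, which can be described by independent weights on the branches of a binary tree with a stem.

\subsection{Structure of proof}\label{sec:structure}

Throughout we write
\[
a\coloneqq\beta^2,\qquad p\coloneqq\frac1a,\qquad A_i\coloneqq\frac{e^{2\beta Y_i}}{\psi(\beta)},\qquad L_n(l)\coloneqq\frac{e^{2\beta X_n(l)}}{\psi(\beta)^n},\qquad m(s)\coloneqq\E\sum_iA_i^s.
\]
Splitting the tree at the root gives
\begin{equation}\label{eq:rec}
W_{n+1}=\sum_iA_iW_n^{(i)},
\end{equation}
where the $(W_n^{(i)})_n$ are copies of $(W_n)_n$, independent of each other and of $(A_i)$. Conversely, any positive pair $(A_1,A_2)$ with $m(1)=1$ comes from the binary walk with steps
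\begin{equation}\label{eq:steps}
Y_i=\frac1{2\beta}\log(2^{1+a}A_i),\qquad\text{for which}\quad\mom_n(k,\beta)=2^{kan}\,\E W_n^k.
\end{equation}

We therefore look for a pair such that
\begin{equation}\label{eq:fixed}
A_1\cE_1^{-a}+A_2\cE_2^{-a}\eqd\cE^{-a},
\end{equation}
where $\cE_1,\cE_2$ are standard exponentials, independent of each other and of the pair. Recall that $\Lambda\coloneqq\cE_1+\cE_2$ and $U\coloneqq\cE_1/\Lambda$ are independent, and that $U$ is uniform on $(0,1)$. After factoring out $\Lambda^{-a}$, we see that \eqref{eq:fixed} follows from
\begin{equation}\label{eq:pareto}
A_1U^{-a}+A_2(1-U)^{-a}\eqd U^{-a}.
\end{equation}

The simplest case is $a=1$ and $A_1=A_2=1/(4B)$. Then \eqref{eq:pareto} says that $4U(1-U)B$ is uniform. Since $4U(1-U)$ has law $\mathrm{Beta}(1,\frac12)$, the classical product rule for beta variables shows that
\begin{equation}\label{eq:beta}
B\sim\mathrm{Beta}(\tfrac32,\tfrac12)
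\end{equation}
is a solution.

For general $a$, the function $4u(1-u)$ is replaced by a power mean. Power means are concave, so the variable that replaces $4U(1-U)$ has an increasing density. This density defines the L\'evy measure of a subordinator, and the subordinator supplies the missing factor $B$. The underlying fact is classical: the potential measure of a driftless subordinator, convolved with its L\'evy tail, is Lebesgue measure~\cite[Chapter III]{Ber}. To obtain all moments below $p+1$, we make the two weights increasingly unequal as the subordinator runs.

The reason for Theorem~\ref{thm:barrier} is that a large value of $\sum_iA_iW^{(i)}$ typically comes from one term. The other terms shift it by an amount of order one, which adds a term of order $x^{-p-1}$ to a tail of order $x^{-p}$. The Fr\'echet tail $1-e^{-x^{-p}}$ has no such term. We make this precise by continuing the Mellin transform of $W$ past its first pole. That method has been used to study the leading term of the tail, for instance in~\cite{ADM}; here we follow it as far as $p+1$.

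We repeatedly use the following form of Landau's theorem~\cite[Chapter II, Theorem 5b]{Wid}. Suppose that the Laplace transform of a positive measure on $\mathbb R$ converges on an open interval, and agrees there with a function that is real-analytic on a larger open interval. Then the transform converges, and agrees with that function, on the larger interval.

\section{Proof details}

\subsection{Construction of the weights}\label{sec:weights}

In this subsection $0<a\leq1$. Put $\Delta_s(x,y)\coloneqq(x+y)^s-x^s-y^s$. For real $s\geq1$ this is non-decreasing in $x$ and in $y$, and
\begin{equation}\label{eq:delta}
0\leq\Delta_s(x,y)\leq s2^{s-1}(x^{s-1}y+xy^{s-1}).
\end{equation}
For $0<w\leq\frac12$ and $0<u<1$ define
\begin{align*}
h_w(u)&\coloneqq\left(w^{1+a}u^{-a}+(1-w)^{1+a}(1-u)^{-a}\right)^{-1/a},\\
q_w(s)&\coloneqq w^{(1+a)s}+(1-w)^{(1+a)s},\\
I_w(s)&\coloneqq\int_0^1\Delta_s\left(w^{1+a}u^{-a},(1-w)^{1+a}(1-u)^{-a}\right)du.
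\end{align*}
The last integrand is $O(1+u^{-a(\RE s-1)})$ near $u=0$, locally uniformly in $\RE s>0$, and similarly near $u=1$. Hence $I_w$ is analytic in $0<\RE s<p+1$.

\begin{lemma}\label{lem:levy}
There are a constant $c_w\geq2^{-p}$ and an infinite measure $\Pi_w$ on $(0,\infty)$ such that
\[
\varphi_w(s)\coloneqq c_w+\int_0^\infty\left(1-e^{(as-1)x}\right)\Pi_w(dx)
\]
converges for all real $s<p+1$ and satisfies
\begin{align}
\varphi_w(s)&=(1-as)\,\E\,h_w(U)^{-as},&&s<p,\label{eq:phi1}\\
\varphi_w(s)&=q_w(s)+(1-as)I_w(s),&&0<s<p+1.\label{eq:phi2}
\end{align}
For each $s\in[1,p+1)$, we have $I_w(s)\to0$ and $\varphi_w(s)\to1$ as $w\to0$.
\end{lemma}

\begin{proof}
The function $h_w$ is the power mean with exponent $-a$ and weights $w,1-w$ of the affine functions $u/w$ and $(1-u)/(1-w)$. It is therefore concave. It is at most their weighted arithmetic mean, which is $1$, with equality only at $u=w$. It tends to $0$ at both endpoints, with slopes $w^{-1-p}$ and $-(1-w)^{-1-p}$.

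Let $u_-(y)<u_+(y)$ be the solutions of $h_w(u)=y\in(0,1)$. Then $h_w(U)$ has the continuous density
\[
g_w(y)=\frac1{|h_w'(u_-(y))|}+\frac1{|h_w'(u_+(y))|}.
\]
By concavity, $g_w$ increases from $c_w\coloneqq w^{1+p}+(1-w)^{1+p}\geq2^{-p}$ to $\infty$. So there is an infinite measure $\Pi_w$ with $g_w(e^{-x})=c_w+\Pi_w((x,\infty))$. For $z=1-as>0$, Tonelli's theorem gives
\[
z\,\E\,h_w(U)^{z-1}=z\int_0^\infty e^{-zx}g_w(e^{-x})\,dx=c_w+\int_0^\infty(1-e^{-zx})\Pi_w(dx),
\]
which is \eqref{eq:phi1}. In particular $\varphi_w(0)=1$, so $\int\min(1,x)\Pi_w(dx)<\infty$.

For $0<s<p$, equation \eqref{eq:phi2} follows from \eqref{eq:phi1}, because $\int_0^1u^{-as}du=1/(1-as)$. Its right side is analytic on $(0,p+1)$, and the contribution of $x<1$ to $\varphi_w$ is entire. Landau's theorem, applied to the restriction of $\Pi_w$ to $[1,\infty)$, now gives both convergence and \eqref{eq:phi2} up to $p+1$.

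Finally, for $1\leq s<p+1$, the integrand of $I_w(s)$ tends to $0$ as $w\to0$. It is dominated by $\Delta_s(u^{-a},(1-u)^{-a})$, whose integral is $2^{(1+a)s}I_{1/2}(s)<\infty$. Since also $q_w(s)\to1$, the last assertion follows.
\end{proof}

Let $w\colon[0,\infty)\to(0,\frac12]$ be a step function with finitely many steps in each bounded interval. Let $(\xi_t)_{t\geq0}$ start from $0$, have independent increments, and evolve on each step as a driftless subordinator with L\'evy measure $e^{-x}\Pi_{w(t)}(dx)$. With $R$ an independent standard exponential variable, define
\begin{equation}\label{eq:weights}
T\coloneqq\xi_R,\qquad A_1\coloneqq e^{aT}w(R)^{1+a},\qquad A_2\coloneqq e^{aT}(1-w(R))^{1+a}.
\end{equation}
For $1\leq s<p+1$ we also set
\begin{equation}\label{eq:J}
J(s)\coloneqq\E\,\Delta_s\left(A_1U^{-a},A_2(1-U)^{-a}\right)=\E\left[e^{asT}I_{w(R)}(s)\right].
\end{equation}

\begin{lemma}\label{lem:pair}
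The pair \eqref{eq:weights} satisfies \eqref{eq:fixed}. For $1\leq s\leq p$,
\begin{equation}\label{eq:m}
\E e^{asT}<\infty\qquad\text{and}\qquad m(s)=1+(as-1)J(s)<\infty.
\end{equation}
If $w(t)\to0$ as $t\to\infty$, then \eqref{eq:m} holds for all $1\leq s<p+1$.
\end{lemma}

\begin{proof}
For $s<p+1$ we have $\int(e^{asx}-1)e^{-x}\Pi_w(dx)=\varphi_w(0)-\varphi_w(s)=1-\varphi_w(s)$. The exponential formula for subordinators therefore gives, for any function $f\geq0$,
\begin{equation}\label{eq:master}
\E\left[e^{asT}f(w(R))\right]=\int_0^\infty f(w(t))\exp\left(-\int_0^t\varphi_{w(r)}(s)\,dr\right)dt.
\end{equation}
Suppose that $\liminf_{t\to\infty}\varphi_{w(t)}(s)>0$. This holds for all $s\leq p$, since then $\varphi_w(s)\geq2^{-p}$. If $w(t)\to0$, it holds for $1\leq s<p+1$ by Lemma~\ref{lem:levy}. Under this condition \eqref{eq:master} is finite for bounded $f$, and
\begin{equation}\label{eq:one}
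\int_0^\infty\varphi_{w(t)}(s)\exp\left(-\int_0^t\varphi_{w(r)}(s)\,dr\right)dt=1.
\end{equation}

The left side of \eqref{eq:pareto} equals $e^{aT}h_{w(R)}(U)^{-a}$. By \eqref{eq:phi1}, \eqref{eq:master} and \eqref{eq:one}, its moment of order $s$ is $1/(1-as)=\E U^{-as}$ for every $s<p$. This proves \eqref{eq:pareto}, and hence \eqref{eq:fixed}. For \eqref{eq:m}, apply \eqref{eq:master} to $m(s)=\E[e^{asT}q_{w(R)}(s)]$, substitute $q_w=\varphi_w+(as-1)I_w$, and use \eqref{eq:one}. Here $q_w(s)$ and $I_w(s)$ are bounded in $w$, so all the integrals are finite.
\end{proof}

In particular $m(1)=1$, so \eqref{eq:steps} defines a binary walk with weights \eqref{eq:weights}. By \eqref{eq:rec} and Minkowski's inequality, $\E W_n^s\leq(\E(A_1+A_2)^s)^n$ for $s\geq1$. So if $w(t)\to0$, then $\mom_n(k,\beta)<\infty$ for $0<k<p+1$.

We use the remaining freedom in $w$ to fix the growth of the $\kappa$th moment.

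\begin{lemma}\label{lem:tune}
Take $a<1$ and $p\leq\kappa<p+1$, and put $\delta\coloneqq a\kappa-1\geq0$. There is a step function $w$ with $w(t)\to0$ for which
\[
J(\kappa)=J_*\coloneqq\int_0^{(\kappa-1)\log2}e^{\delta x}dx.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:levy} there is $\epsilon\in(0,\frac12]$ such that $\varphi_w(\kappa)\geq\frac12$ and $I_w(\kappa)\leq J_*/4$ whenever $w\leq\epsilon$. Given $t_0\geq0$, take $w(t)=\frac12$ for $t<t_0$ and $w(t)=\epsilon/(1+\lfloor t-t_0\rfloor)$ for $t\geq t_0$. Write $I,q,\varphi$ for $I_{1/2}(\kappa),q_{1/2}(\kappa),\varphi_{1/2}(\kappa)$. By \eqref{eq:master},
\begin{equation}\label{eq:t0}
J(\kappa)=I\int_0^{t_0}e^{-\varphi t}dt+e^{-\varphi t_0}J_0,
\end{equation}
where $J_0\in[0,J_*/2]$ is the value at $t_0=0$. This is continuous in $t_0$. It is therefore enough to show that the first term exceeds $J_*$ for large $t_0$, which is clear if $\varphi\leq0$.

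Suppose that $\varphi>0$. We have $I=qK$ and $\varphi=q(1-\delta K)$, where
\[
K\coloneqq\frac12\int_0^1\Delta_\kappa\left(u^{-a},(1-u)^{-a}\right)du
=\int_0^1u^{-a\kappa}\left[\left(1+\frac{u^a}{(1-u)^a}\right)^{\kappa-1}-1\right]du.
\]
The second form comes from writing $(x+y)^\kappa=x(x+y)^{\kappa-1}+y(x+y)^{\kappa-1}$ and using the symmetry $u\mapsto1-u$. Since $a\kappa\geq1$, $u^a/(1-u)^a\geq u$ and $z^{\kappa-1}-1\geq(\kappa-1)\log z$, we obtain
\[
K\geq(\kappa-1)\int_0^1\frac{\log(1+u)}u\,du=(\kappa-1)\frac{\pi^2}{12}>(\kappa-1)\log2.
\]
So the first term of \eqref{eq:t0} tends to $I/\varphi=K/(1-\delta K)\geq Ke^{\delta K}>J_*$.
\end{proof}

The next two subsections prove Theorem~\ref{thm:exist} for the walk given by Lemma~\ref{lem:tune}.

\subsection{Range: $k<1/\beta^2$}\label{sec:sub}

Let $V\coloneqq\cE^{-a}/\Gamma(1-a)$, so that $\E V=1$ and $\E V^s=\FB(s,\beta)$ for $s<p$. Attach independent copies $V_l$ of $V$ to the particles at depth $n$, independently of the walk, and put $\widetilde W_n\coloneqq\sum_lL_n(l)V_l$. Iterating \eqref{eq:fixed} shows that $\widetilde W_n\eqd V$ for every $n$.

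Choose $s$ with $1<s<\min(2,p)$. Then $m(s)<1$ by \eqref{eq:m}. The von Bahr--Esseen inequality~\cite{vBE}, applied conditionally on the walk, gives
\[
\E|\widetilde W_n-W_n|^s\leq2\,m(s)^n\,\E|V-1|^s\longrightarrow0.
\]
Hence $W\eqd V$.

The conditional expectation of $\widetilde W_n$ given the walk is $W_n$. By Jensen's inequality, $\E W_n^s\leq\E V^s<\infty$ for $s\leq0$ and for $1\leq s<p$. So $(W_n^k)_n$ is uniformly integrable for every real $k<p$, and $\E W_n^k\to\FB(k,\beta)$. With \eqref{eq:steps}, this is the first line of \eqref{eq:main}.

\subsection{Range: $1/\beta^2\leq k<1+1/\beta^2$}

Finiteness was shown in Section~\ref{sec:weights}, so it remains to treat $k=\kappa$. By \eqref{eq:rec},
\begin{equation}\label{eq:dn}
\E W_{n+1}^\kappa=m(\kappa)\,\E W_n^\kappa+d_n,\qquad d_n\coloneqq\E\,\Delta_\kappa\big(A_1W_n^{(1)},A_2W_n^{(2)}\big).
\end{equation}
By Doob's inequality, $\sup_nW_n$ has finite moments of all positive orders below $p$, and these orders include $1$ and $\kappa-1$. Also $A_i\leq e^{aT}$ and $\E e^{a\kappa T}<\infty$. So \eqref{eq:delta} justifies dominated convergence in $d_n$. Writing $(\cE_1,\cE_2)=(\Lambda U,\Lambda(1-U))$ and using \eqref{eq:J}, we find that
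\[
d_n\longrightarrow\frac{\E\,\Delta_\kappa(A_1\cE_1^{-a},A_2\cE_2^{-a})}{\Gamma(1-a)^\kappa}
=\frac{\E[\Lambda^{-a\kappa}]\,J(\kappa)}{\Gamma(1-a)^\kappa}
=\frac{\Gamma(2-a\kappa)\,J_*}{\Gamma(1-a)^\kappa}.
\]

If $\kappa=p$, then $m(\kappa)=1$ and $J_*=(\kappa-1)\log2$. Summing \eqref{eq:dn} gives
\[
\E W_n^\kappa\sim\frac{\kappa-1}{\Gamma(1-a)^\kappa}\,n\log2.
\]
If $\kappa>p$, then $m(\kappa)=1+\delta J_*=2^{(\kappa-1)(a\kappa-1)}>1$, and
\[
m(\kappa)^{-n}\,\E W_n^\kappa=1+\sum_{j=0}^{n-1}d_j\,m(\kappa)^{-j-1}\longrightarrow\tau\in(1,\infty).
\]
Since $a\kappa+(\kappa-1)(a\kappa-1)=a\kappa^2-\kappa+1$, multiplying by $2^{a\kappa n}$ gives the last two lines of \eqref{eq:main}. This proves Theorem~\ref{thm:exist}.\qed

\subsection{Range: $k\geq1+1/\beta^2$}

We now consider an arbitrary branching random walk with $\psi(\beta)<\infty$, where $0<\beta<1$. Put $S\coloneqq\sum_iA_i=W_1$ and $M(s)\coloneqq\E W^s$. We set $A_i=0$ if there is no $i$th child.

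\begin{lemma}\label{lem:mellin}
Suppose that $M(s)$ is finite for $0<s<p$ and tends to infinity as $s\uparrow p$.
\begin{enumerate}
\item[(a)] We have $\E S^s<\infty$ for $0<s<p$.
\item[(b)] If $\E S^b<\infty$ for some $b\in(p,p+1]$, then $m(p)=1$, and $M$ continues meromorphically to $0<\RE s<b$.
\item[(c)] If $\E S^{p+1}<\infty$, then the continuation satisfies
\[
-\infty<\liminf_{s\uparrow p+1}\frac{M(s)}{M(s-1)}\leq\limsup_{s\uparrow p+1}\frac{M(s)}{M(s-1)}<0.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mu\coloneqq\E W\in(0,1]$ and $x_i\coloneqq A_iW^{(i)}$. Fatou's lemma in \eqref{eq:rec} gives $W\geq\sum_ix_i$. Both sides have mean $\mu$, so they are equal almost surely. Thus $\E[W\mid(A_i)]=\mu S$, and (a) follows from Jensen's inequality.

Now assume that $\E S^b<\infty$. Put $r_i\coloneqq\sum_{j\neq i}x_j$, which is conditionally independent of $x_i$ given the weights. For $\sigma\coloneqq\RE s>1$ define
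\[
\Delta(s)\coloneqq W^s-\sum_ix_i^s=\sum_ix_i\left((x_i+r_i)^{s-1}-x_i^{s-1}\right),\qquad D(s)\coloneqq\E\Delta(s).
\]
Writing each bracket as $(s-1)\int_{x_i}^{x_i+r_i}t^{s-2}dt$ shows that
\begin{equation}\label{eq:complex}
|\Delta(s)|\leq\frac{|s-1|}{\sigma-1}\,\Delta(\sigma).
\end{equation}
Also $D(\sigma)>0$, because $x_1x_2>0$ with positive probability.

If $1<\sigma\leq2$, then $(x+r)^{\sigma-1}-x^{\sigma-1}\leq r^{\sigma-1}$. Conditioning on the weights and applying Jensen's inequality to $r_i$ gives $D(\sigma)\leq\E S^\sigma$. If $2\leq\sigma\leq p+1$, then
\[
r^{\sigma-1}\leq(x+r)^{\sigma-1}-x^{\sigma-1}\leq C\left(x^{\sigma-2}r+r^{\sigma-1}\right),
\]
with $C$ depending only on $p$. In this case $\sum_iA_i^{\sigma-1}\leq S^{\sigma-1}$, and Minkowski's inequality gives $\E[r_i^{\sigma-1}\mid(A_j)]\leq S^{\sigma-1}M(\sigma-1)$. Using these for the upper bound, and $\Delta(\sigma)\geq x_1x_2^{\sigma-1}$ for the lower bound, we obtain
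\begin{equation}\label{eq:twosided}
\mu\,\E\left[A_1A_2^{\sigma-1}\right]M(\sigma-1)\leq D(\sigma)\leq2C\,\E[S^\sigma]\,M(\sigma-1).
\end{equation}

By these bounds and \eqref{eq:complex}, $\E|\Delta(s)|$ is locally bounded in the strip $1<\RE s<b$. Hence $D$ is analytic there. So is $m$, since $\sum_iA_i^\sigma\leq S^\sigma$, and $m$ is also continuous on $[1,b]$. For $1<\RE s<p$ the definition of $D$ gives
\[
D(s)=(1-m(s))M(s).
\]
It follows that $m<1$ on $(1,p)$ and, on letting $s\uparrow p$, that $m(p)=1$. The function $D/(1-m)$ is the required continuation of $M$, which proves (b).

If $b=p+1$, then convexity of $m$ gives $1<m(p+1)<\infty$. Since $p+1>2$, the bounds \eqref{eq:twosided} apply as $\sigma\uparrow p+1$. Dividing them by $(1-m(\sigma))M(\sigma-1)$ proves (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
Suppose that the walk follows $F$ at $\beta$. The interval in the definition is open, so uniform integrability gives $M(s)=e^{Q(s)}F(s,\beta)$ on it. By Landau's theorem this identity holds on all of $(0,p)$. Both $\FB$ and, by \eqref{eq:rz}, $\RZ$ tend to infinity as $s\uparrow p$, so Lemma~\ref{lem:mellin} applies.

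Assume that $\E S^{p+1}<\infty$. By uniqueness of meromorphic continuation, $M(s)/M(s-1)$ equals $e^{Q(s)-Q(s-1)}$ times the explicit quotient of gamma functions for $F(s,\beta)/F(s-1,\beta)$, throughout $1<\RE s<p+1$. Let $s\uparrow p+1$, so that $\eta=1-(s-1)a\downarrow0$. For $\FB$ the quotient is
\[
\frac{\Gamma(\eta-a)}{\Gamma(\eta)\Gamma(1-a)}\longrightarrow0,
\]
because $0<a<1$. For $\RZ$ it is \eqref{eq:rz}, which is asymptotic to $-2/\eta$ and so tends to $-\infty$. Either behaviour contradicts Lemma~\ref{lem:mellin}(c).

Hence $\E W_1^{p+1}=\infty$. By Jensen's inequality, $\E W_n^k=\infty$ for all $n\geq1$ and $k\geq p+1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:max}}\label{sec:max}

Here $a=p=1$. For a critically normalised binary walk, $m(s)=4^{-s}\psi(s)$ is finite near $1$, with $m(1)=1$ and $m'(1)=0$. We use two known facts about such walks. The derivative martingale $Z_n\coloneqq-\sum_lL_n(l)\log L_n(l)$ converges almost surely to a limit $Z\in(0,\infty)$~\cite{BiKy}. By A\"id\'ekon's theorem\footnote{Its integrability hypotheses hold because the walk is binary and $m$ is finite near $1$.}~\cite[Theorem 1.1]{Aid},
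\begin{equation}\label{eq:aidekon}
\max_l\log L_n(l)+\tfrac32\log n\xrightarrow{\ d\ }\cG+\log Z+c_0,
\end{equation}
where $\cG$ is a standard Gumbel variable independent of $Z$, and $c_0$ is a constant.

Now $\log L_n(l)=2X_n(l)-2n\log2$, the variable $-\log\cE$ is standard Gumbel, and the characteristic function of $\cG$ has no zeros. So \eqref{eq:max} holds if and only if $Z$ has the law of a constant multiple of $1/\cE$. We claim that this is equivalent to \eqref{eq:fixed}.

By \eqref{eq:aidekon}, $\max_lL_n(l)\to0$ in probability. As $Z_n$ converges, this forces $W_n\to0$ in probability. Letting $n\to\infty$ in $Z_{n+1}=\sum_iA_i(Z_n^{(i)}-W_n^{(i)}\log A_i)$ gives $Z=A_1Z^{(1)}+A_2Z^{(2)}$. This proves one implication.

For the other, put $\lambda(t)\coloneqq\E e^{-t/\cE}=2\sqrt t\,K_1(2\sqrt t)$. The series for the Bessel function $K_1$ gives
\begin{equation}\label{eq:bessel}
v(t)\coloneqq1-\lambda(t)=-t\log t+c_1t+\cR(t),\qquad|\cR(t)|\leq Ct^2\left(1+\log_+\tfrac1t\right),
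\end{equation}
for constants $c_1,C$. The bound holds for all $t>0$, since it is trivial for large $t$. If \eqref{eq:fixed} holds, then $\lambda(t)=\E\prod_l\lambda(tL_n(l))$ for all $n$. For fixed $t$ we have $-\log\lambda(tx)\sim-tx\log x$ as $x\to0$, so the product tends to $e^{-tZ}$ in probability. Hence $\E e^{-tZ}=\lambda(t)$, and the claim is proved.

\emph{Existence.} Take the walk of Section~\ref{sec:weights} with $w(t)=1/(2+\lfloor t\rfloor)$. It satisfies \eqref{eq:fixed} and has finite moments of all orders $0<k<2$. It is non-lattice, because an infinite L\'evy measure makes the law of $\xi_t$ continuous for $t>0$. By \eqref{eq:steps}, $\psi(1)=4$. By \eqref{eq:m}, $m'(1)=\lim_{s\downarrow1}J(s)$. This limit is $0$, since $0\leq J(s)\leq4^sI_{1/2}(s)\,\E e^{sT}$ and $I_{1/2}(1)=0$. So the walk is critically normalised, and it satisfies \eqref{eq:max}.

\emph{The obstruction.} Suppose that a critically normalised walk satisfies \eqref{eq:max}, hence \eqref{eq:fixed}, and that $m(2)<\infty$. Taking Laplace transforms in \eqref{eq:fixed} gives
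\[
\E[v(A_1t)v(A_2t)]=\E[v(A_1t)+v(A_2t)]-v(t)=\E[\cR(A_1t)+\cR(A_2t)]-\cR(t).
\]
The main terms of \eqref{eq:bessel} cancel here because $m(1)=1$ and $m'(1)=0$. As $t\to0$, the right side is $O(t^2\log\frac1t)$. But Fatou's lemma gives
\[
\liminf_{t\to0}\frac{\E[v(A_1t)v(A_2t)]}{t^2\log^2t}\geq\E[A_1A_2]>0.
\]
This is a contradiction, so $\E W_n^2\geq\E W_1^2\geq m(2)=\infty$ for all $n\geq1$.\qed

\subsection{Proof of Theorem~\ref{thm:temp}}

(i) Let $\theta_*\coloneqq\sup\{\theta:\psi(\theta)<\infty\}$. Since the walk is binary, $\psi$ is analytic on $(0,\theta_*)$, and for $s>0$ we have $\E S^s<\infty$ exactly when $\psi(\beta s)<\infty$.

If the walk follows either formula at $\beta$, then Lemma~\ref{lem:mellin} applies, as in the proof of Theorem~\ref{thm:barrier}. Part (a) gives $1/\beta\leq\theta_*$. If this inequality is strict, part (b) gives $m(p)=1$, which says that $\theta=1/\beta$ satisfies
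\begin{equation}\label{eq:dual}
\psi(\theta)=\psi(1/\theta)^{\theta^2}.
\end{equation}
Suppose there are uncountably many such $\beta$. Then the solutions of \eqref{eq:dual} accumulate inside $(1,\theta_*)$, so \eqref{eq:dual} holds on that whole interval. Its right side is analytic on $(1,\infty)$, and Landau's theorem gives $\theta_*=\infty$. All positive moments of $W_1$ are then finite, contrary to Theorem~\ref{thm:barrier}.

(ii) Suppose that such a walk exists. The case $k=1$ gives $f(\beta)=1/\Gamma(1-\beta^2)$. Given $\theta>0$, choose $\beta<\theta$ so small that the hypothesis applies and $[2\theta/\beta,1/\beta^2)$ contains an integer $k$. Then $\E W_1^k\leq\lim_n\E W_n^k<\infty$, and so
\[
\E\Big(\sum_ie^{2\theta Y_i}\Big)^2\leq\E\Big(\sum_ie^{2\beta Y_i}\Big)^{2\theta/\beta}<\infty.
\]
Hence $\psi$ and $\chi(\beta)\coloneqq\E\sum_{i\neq j}e^{2\beta(Y_i+Y_j)}$ are analytic in $\RE\beta>0$. By \eqref{eq:rec}, $\psi(\beta)^2\,\E W_{n+1}^2=\psi(2\beta)\,\E W_n^2+\chi(\beta)$. Letting $n\to\infty$ gives, for small $\beta>0$,
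\[
\chi(\beta)=\left(\psi(\beta)^2-\psi(2\beta)\right)\frac{\Gamma(1-2\beta^2)}{\Gamma(1-\beta^2)^2}.
\]
This identity of meromorphic functions extends to $\RE\beta>0$. At $\beta=1$ the numerator has a simple pole and the denominator has a double pole, so $\chi(1)=0$. This is impossible, because there are at least two children with positive probability.\qed

\appendix
\section{Explicit examples with equal weights}\label{app}

Take $w\equiv\frac12$ in \eqref{eq:weights}. The two children then make the same step $Y=\beta T/2\geq0$. Equivalently, add a stem above the root of the binary tree and place an independent copy of $Y$ on every branch. By \eqref{eq:phi1} and \eqref{eq:master}, the law of $Y$ is given by
\[
\E e^{2\beta sY}=2^{(1+\beta^2)s}\left[(1-\beta^2s)\int_0^1\left(u^{-\beta^2}+(1-u)^{-\beta^2}\right)^sdu\right]^{-1},\qquad s<1/\beta^2.
\]
Section~\ref{sec:sub} uses \eqref{eq:m} only for $s<p$. So for every $0<\beta<1$ this walk also has $W\eqd\cE^{-\beta^2}/\Gamma(1-\beta^2)$, and it satisfies the first line of \eqref{eq:main}.

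If $\beta^2=\frac12$, then $2\E A_1A_2=m(2)=1$, and \eqref{eq:rec} gives $\E W_n^2=1+n$. The Gaussian walk has $\E W_n^2=1+n/2$~\cite{BK}, while \eqref{eq:cue} requires $\E W_n^2\sim(n\log2)/\pi$. Thus the law of $W$ does not by itself fix the critical coefficient, which is why Lemma~\ref{lem:tune} is needed.

If $\beta=1$, we recover \eqref{eq:beta}. We may write $B=\sin^2\Theta$, where $\Theta$ has density $\frac2\pi\sin^2\theta$ on $(0,\pi)$ and so is distributed as the eigenangle of a Haar matrix in $\mathrm{SU}(2)$. Then
\[
Y=-\log\sin\Theta,\qquad\psi(s)=\frac{2\,\Gamma(\frac32-s)}{\Gamma(\frac32)\,\Gamma(2-s)}\quad\text{for }s<\tfrac32.
\]
This gives $\psi(1)=4$ and $\psi'(1)=4\log4$. The walk is critically normalised and satisfies \eqref{eq:fixed}, so by Section~\ref{sec:max} its maximum obeys \eqref{eq:max}.

\begin{thebibliography}{99}

\bibitem{Aid} E. A\"id\'ekon, \emph{Convergence in law of the minimum of a branching random walk}, Ann. Probab. 41 (2013), 1362--1426.

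\bibitem{ADH} E. A\"id\'ekon, W. Da Silva and X. Hu, \emph{The scaling limit of the volume of loop-$O(n)$ quadrangulations}, arXiv:2402.04827.

\bibitem{ADM} G. Alsmeyer, E. Damek and S. Mentemeier, \emph{Precise tail index of fixed points of the two-sided smoothing transform}, arXiv:1206.3970.

\bibitem{AN} T. Assiotis and J. Najnudel, \emph{Moments of C$\beta$E field partition function, $\mathsf{Sine}_\beta$ correlations and stochastic zeta}, arXiv:2602.08739.

\bibitem{vBE} B. von Bahr and C.-G. Esseen, \emph{Inequalities for the $r$th absolute moment of a sum of random variables, $1\leq r\leq2$}, Ann. Math. Statist. 36 (1965), 299--303.

\bibitem{BK} E. C. Bailey and J. P. Keating, \emph{Moments of moments and branching random walks}, J. Stat. Phys. 182 (2021), 20.

\bibitem{Ber} J. Bertoin, \emph{L\'evy Processes}, Cambridge University Press, 1996.

\bibitem{BiKy} J. D. Biggins and A. E. Kyprianou, \emph{Measure change in multitype branching}, Adv. Appl. Probab. 36 (2004), 544--581.

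\bibitem{CCM} L. Chen, N. Curien and P. Maillard, \emph{The perimeter cascade in critical Boltzmann quadrangulations decorated by an $O(n)$ loop model}, Ann. Inst. Henri Poincar\'e D 7 (2020), 535--584.

\bibitem{CMNN} R. Chhaibi, P.-L. M\'eliot, J. Najnudel and A. Nikeghbali, \emph{Fisher--Hartwig asymptotics and critical moments for the circular beta ensemble}, arXiv:2611.02205.

\bibitem{CN} R. Chhaibi and J. Najnudel, \emph{On the circle, Gaussian multiplicative chaos and beta ensembles match exactly}, arXiv:1904.00578.

\bibitem{CK} T. Claeys and I. Krasovsky, \emph{Toeplitz determinants with merging singularities}, Duke Math. J. 164 (2015), 2897--2987.

\bibitem{DL} R. Durrett and T. M. Liggett, \emph{Fixed points of the smoothing transformation}, Z. Wahrsch. Verw. Gebiete 64 (1983), 275--301.

\bibitem{Fahs} B. Fahs, \emph{Uniform asymptotics of Toeplitz determinants with Fisher--Hartwig singularities}, Comm. Math. Phys. 383 (2021), 685--730.

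\bibitem{FB} Y. V. Fyodorov and J.-P. Bouchaud, \emph{Freezing and extreme-value statistics in a random energy model with logarithmically correlated potential}, J. Phys. A 41 (2008), 372001.

\bibitem{FHK} Y. V. Fyodorov, G. A. Hiary and J. P. Keating, \emph{Freezing transition, characteristic polynomials of random matrices, and the Riemann zeta function}, Phys. Rev. Lett. 108 (2012), 170601.

\bibitem{FK} Y. V. Fyodorov and J. P. Keating, \emph{Freezing transitions and extreme values: random matrix theory, $\zeta(\frac12+it)$ and disordered landscapes}, Phil. Trans. R. Soc. A 372 (2014), 20120503.

\bibitem{Gui} Y. Guivarc'h, \emph{Sur une extension de la notion de loi semi-stable}, Ann. Inst. H. Poincar\'e Probab. Statist. 26 (1990), 261--285.

\bibitem{KW} J. P. Keating and M. D. Wong, \emph{On the critical-subcritical moments of moments of random characteristic polynomials: a GMC perspective}, Comm. Math. Phys. 394 (2022), 1247--1301.

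\bibitem{LNPZ} G. Lambert, J. Najnudel, E. Paquette and O. Zeitouni, \emph{The mass of the critical C$\beta$E chaos}, arXiv:2611.38764.

\bibitem{Pey} J. Peyri\`ere, \emph{Explicit fixed points of the smoothing transformation}, arXiv:2209.08872.

\bibitem{Remy} G. Remy, \emph{The Fyodorov--Bouchaud formula and Liouville conformal field theory}, Duke Math. J. 169 (2020), 177--211.

\bibitem{RZ} G. Remy and T. Zhu, \emph{The distribution of Gaussian multiplicative chaos on the unit interval}, Ann. Probab. 48 (2020), 872--915.

\bibitem{Wid} D. V. Widder, \emph{The Laplace Transform}, Princeton University Press, 1941.

\end{thebibliography}

\end{document}
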